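# Predictability from Pure Noise: The Exact LASSO Forecast with High Dimensional Mixed Roots

Claude

*Autonomous unpublished manuscript*

**Abstract**

We derive the exact limit of the LASSO forecast when a few arbitrary predictors are joined by $p\gg n$ Gaussian autoregressions with mixed roots that are independent of the outcome. At a penalty of the usual order, the coefficients of these irrelevant regressors vanish in Euclidean norm, but their contribution to the forecast need not. They act as a linear filter of the past, and the filter solves an explicit convex problem. Spurious regression therefore survives out-of-sample evaluation. For signal-plus-noise outcomes, sufficiently diverse roots and a penalty at or below the noise level, LASSO applies the square root of the optimal prediction error filter. Pure noise then attains at least three quarters of the best out-of-sample $R^2$ available from a linear filter of the outcome's history, and the constant is sharp. With irrelevant random walks, LASSO is exponential smoothing, and one penalty level makes it optimal for the local level model. The same mechanism gives a sharp penalty threshold below which a Stambaugh bias persists in the limit.

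Key words: Spurious Regression, Shrinkage, Unit Root, Out-of-Sample Forecast

JEL code: C22, C53, C55

> "... under certain scenarios and using the LASSO to fit regression models, randomly generated series are as predictive of past climate as the commonly used proxies"
>
> — Tingley (2011), summarizing McShane and Wyner (2011)

## 1 Introduction

Forecasters routinely feed hundreds of persistent series into LASSO and judge the result out of sample. Regressions among persistent series can be spurious (Granger and Newbold, 1974; Phillips, 1986), and the out-of-sample check is meant to expose them. A regressor that is independent of the outcome, the reasoning goes, cannot help to forecast it.

The theory for this setting consists mainly of upper bounds and tests. Mei and Shi (2024) prove consistency of LASSO with many unit roots, and Gao et al. (2024) construct tests for a few coefficients. Mei (2024) treats heterogeneous, or *mixed*, roots and tests many coefficients at once. That paper finds stronger predictability of U.S. inflation in raw macroeconomic series than in stationarized ones. All these results use a penalty large enough to silence the irrelevant regressors. They do not tell us how much predictability persistence produces on its own.

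This paper answers that question for the fitted regression

$$y_t=w_{t-1}^\top\widehat b+\sum_{j=1}^p x_{j,t-1}\widehat\beta_j+\widehat r_t,\qquad t=1,\dots,n, \tag{1}$$

with $p\gg n$. The vector $w_t$ has fixed dimension and may depend on the outcome in any way. The $x_{j,t}$ are autoregressions independent of both. The regression need not be correctly specified. We make two contributions.

First, Theorem 1 characterizes a single one-step forecast up to $o_p(1)$. LASSO behaves like generalized least squares followed by a Cochrane–Orcutt correction. Its implicit error spectrum is built from the spectra of the irrelevant regressors, weighted by $|\widehat\beta_j|$. We identify the limit of this spectrum.

Second, we solve the limit problem in leading cases. We find when pure noise has positive out-of-sample $R^2$ (Theorem 2) and prove a square-root law with the sharp constant $3/4$ (Theorem 3). We also show that random walks yield exponential smoothing (Theorem 4), and locate the penalty below which a genuine coefficient is estimated inconsistently (Theorem 5).

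**Literature review.** Phillips (1998) showed that a growing number of independent random walks can represent a stochastic trend in sample. McShane and Wyner (2011) observed that LASSO on simulated persistent series predicts held-out temperatures, and Tingley (2011) examined the effect by simulation.

Existing theory for related effects uses the closed form of ridge regression. Nagel (2025) shows that ridgeless forecasts from persistent predictors amount to a momentum rule. Atanasov et al. (2024) compute ridge risk when all regressors share one temporal covariance, including at a dependent test point. Liao et al. (2023) show that added white noise acts as a ridge penalty. LASSO has no closed form, and it selects among the roots, which produces the square-root law.

Sharp analyses of LASSO and of its interpolating limit include Celentano et al. (2023), Wang et al. (2022) and Shen and Xiu (2026). They study estimation error and prediction risk. The effect studied here arises from the dependence between the forecast origin and the sample. Chen et al. (2026) extend consistent sparse estimation to cointegrated regressors. We know of no earlier exact limit for a LASSO forecast with heterogeneous persistent regressors.

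**Layout.** Section 2 states the limit theorem. Section 3 derives its consequences, and Section 4 concludes. Proofs are in the Appendix.

**Notations.** $L$ is the lag operator and $\Delta=1-L$. We write $\|\cdot\|$ for the Euclidean or operator norm, and $|\mu|$ for the mass of a nonnegative measure. Measures carry the weak topology. Put $\langle f\rangle=(2\pi)^{-1}\int_{-\pi}^{\pi}f(\omega)\,d\omega$. Spectral densities are scaled so that $\langle f\rangle$ is the variance, and $g(L)$ is the two-sided filter with transfer function $g$.

## 2 LASSO with Irrelevant Mixed Roots

### 2.1 Predictive Regression

The irrelevant regressors follow $x_{j,t}=\rho_jx_{j,t-1}+e_{j,t}$.

**Assumption 1.** *The vectors $e_t$ are i.i.d. $\mathcal N(0,\Omega)$ and independent of $\{y_t,w_t\}$. The eigenvalues of $\Omega$ lie between two positive constants. If $|\rho_j|<1$, then $x_{j,t}$ is the stationary solution and has unit variance. If $\rho_j=1$, then $x_{j,-1}=0$ and $\Omega_{jj}=1$.*

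**Assumption 2.** *The roots lie in a fixed compact set $\mathcal R\subset[-\bar\rho,\bar\rho]\cup\{1\}$, where $\bar\rho\in(0,1)$. Their empirical distribution converges to a law with support $\mathcal R$.*

Set $\gamma=1$ if $1\in\mathcal R$ and $\gamma=0$ otherwise, and write $\nabla=\Delta^\gamma$. Let $w_t\in\mathbb R^s$, where $s\ge0$. Define $u_t(b)=\nabla(y_t-w_{t-1}^\top b)$, and let $f_b$ be its spectral density.

**Assumption 3.** *The process $\chi_t=\nabla(y_t,w_{t-1}^\top)^\top$ is strictly stationary and ergodic. It has mean zero, a finite positive definite covariance matrix, and a spectral density. If $\gamma=1$, then for every $b$ the function $f_b$ is continuous and positive at zero.*

The last condition says that $y_t$ has a stochastic trend that $w_t$ does not remove. Lags of $y_t$ may be included in $w_t$.

### 2.2 Plasso and Slasso

Let $(\widehat b,\widehat\beta)$ be any measurable minimizer of

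$$\frac1n\sum_{t=1}^n(y_t-w_{t-1}^\top b-x_{t-1}^\top\beta)^2+\lambda\big\|D(b^\top,\beta^\top)^\top\big\|_1 .$$

The plain LASSO (Plasso) has $D=I$. The standardized LASSO (Slasso) puts the sample standard deviations of the regressors on the diagonal of $D$. Our results cover Plasso for both values of $\gamma$, and Slasso for $\gamma=0$. The forecast is $\widehat y_{n+1}=w_n^\top\widehat b+x_n^\top\widehat\beta$.

**Assumption 4.** *The dimension $s$ is fixed, $p/n\to\infty$, and $p=O(n^\nu)$ for some $\nu$. For a constant $\tau>0$,*

$$\lambda=2\tau\sqrt{2\log(p/n)/n}. \tag{2}$$

When $p=n^\nu$, the textbook penalty $2\sigma\sqrt{2\log p/n}$ corresponds to $\tau=\sigma\sqrt{\nu/(\nu-1)}$.

### 2.3 The Limit of the Forecast

A regressor with root $\rho$ has, after applying $\nabla$, the spectral density

$$h_\rho(\omega)=\frac{(1-\rho^2)\,|1-e^{\mathrm i\omega}|^{2\gamma}}{|1-\rho e^{\mathrm i\omega}|^2}\quad(|\rho|<1),\qquad h_1=1 .$$

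For a finite measure $\mu$ on $\mathcal R$, define

$$g_\mu=h_0+\int h_\rho\,\mu(d\rho),\qquad \mathcal L(b,\mu)=\langle f_b/g_\mu\rangle+\tau^2|\mu|. \tag{3}$$

The criterion $\mathcal L$ is jointly convex. Let $\mathcal M$ be its set of minimizers. The sample counterpart of $\mu$ records how LASSO spreads its $L_1$ norm over the roots:

$$\widehat\mu=\frac{\lambda}{2\tau^2}\sum_{j=1}^p|\widehat\beta_j|\,\delta_{\rho_j}.$$

The prediction error filter of a positive spectral density $g$ is

$$A_g(z)=\exp\Big(-\sum_{k\ge1}\langle\cos(k\omega)\log g\rangle z^k\Big),\qquad |A_g(e^{\mathrm i\omega})|^2=e^{\langle\log g\rangle}/g(\omega). \tag{4}$$

**Theorem 1.** *Under Assumptions 1–4, the following hold.*

*(a) $\|\widehat\beta\|\overset{\mathrm p}\to0$, and the distance from $(\widehat b,\widehat\mu)$ to $\mathcal M$ tends to zero in probability.*

*(b) With $\widehat g=g_{\widehat\mu}$,*

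$$y_{n+1}-\widehat y_{n+1}=A_{\widehat g}(L)\,u_{n+1}(\widehat b)+\mathrm{Err}_n,\qquad \mathrm{Err}_n\overset{\mathrm p}\to0. \tag{5}$$

*(c) Refit LASSO on the first $t$ observations for $t=n,\dots,2n-1$, with $t$ replacing $n$ in (2). Then $n^{-1}\sum_t\mathrm{Err}_t^2\overset{\mathrm p}\to0$.*

*If all minimizers share one pair $(b^*,g^*)$, as they do when $s=0$, then (b) and (c) also hold with $(b^*,g^*)$ in place of $(\widehat b,\widehat g)$.*

*Remark 1.* A regressor is selected because its sample path happens to correlate with the residual. Given that event, it equals a small multiple of a smoothed residual plus noise. Summing over the selected regressors averages out the noise and accumulates the smoothed residual. Each regressor then carries its last value forward at its own root.

*Remark 2.* Gaussian comparison controls the residual only in mean square, whereas a forecast depends on the last few observations. The key step is Proposition A.4, which controls the fit in a single direction using convexity alone. No restricted eigenvalue condition is used.

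## 3 Spurious Predictability

### 3.1 Stationary Roots

In this subsection and the next, $s=0$ and $\gamma=0$, so every regressor is pure noise. Let $f$ and $\sigma_y^2$ be the spectral density and variance of $y_t$. By Theorem 1(c), (4) and the ergodic theorem, the realized out-of-sample $R^2$ converges:

$$1-\frac{\sum_{t=n+1}^{2n}(y_t-\widehat y_t)^2}{\sum_{t=n+1}^{2n}y_t^2}\overset{\mathrm p}\to R_\infty^2:=1-\frac{e^{\langle\log g^*\rangle}\langle f/g^*\rangle}{\sigma_y^2}. \tag{6}$$

**Theorem 2.** *If $0\in\mathcal R$, then for every $\tau>0$,*

$$R^2_\infty\ge1-e^{\langle\log g^*\rangle}/\langle g^*\rangle\ge0 .$$

*Moreover, $R_\infty^2>0$ if and only if*

$$\max_{\rho\in\mathcal R}\sum_{k\in\mathbb Z}\rho^{|k|}\,\mathbb E(y_ty_{t-k})>\max(\tau^2,\sigma_y^2). \tag{7}$$

For example, let $y_t$ be AR(1) with coefficient $0.467$, the value that Mei (2024) reports for inflation, and let $\mathcal R=[0,0.99]$. Then (7) holds for all $\tau\le1.64\,\sigma_y$.

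### 3.2 The Square-Root Law

Suppose that

$$f=\sigma_u^2+\int_{(0,\bar\phi]}h_\phi\,m(d\phi),\qquad\sigma_u>0, \tag{8}$$

for a finite measure $m\neq0$. This covers a predictive regression with independent, exogenous AR(1) predictors, none of which is in the data set. The best linear forecast from the outcome's own history has error $A_f(L)y_{n+1}$ and attains $R^2_{\rm opt}=1-e^{\langle\log f\rangle}/\sigma_y^2$.

**Theorem 3.** *Suppose that (8) holds, $[0,\bar\phi]\subset\mathcal R$ and $\tau\le\sigma_u$. Then $g^*=\sqrt f/\tau$ and*

$$y_{n+1}-\widehat y_{n+1}=A_f(L)^{1/2}\,y_{n+1}+o_p(1).$$

*Furthermore, $\tfrac34R^2_{\rm opt}\le R^2_\infty<R^2_{\rm opt}$, and $R^2_\infty/R^2_{\rm opt}\to\tfrac34$ as $|m|/\sigma_u^2\to0$.*

The limit does not depend on $\tau$, on $\Omega$, or on the proportions of the different roots. For $(1-\phi L)y_t=(1-\theta L)\varepsilon_t$ with $0<\theta<\phi\le\bar\phi$, the limiting forecast error is $\{(1-\phi L)/(1-\theta L)\}^{1/2}y_{n+1}$.

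### 3.3 Unit Roots

**Theorem 4.** *Let $\mathcal R=\{1\}$ and consider Plasso under Assumptions 1–4.*

*(a) If $s=0$, then*

$$\widehat y_{n+1}=(1-\theta)\sum_{k=0}^{n-1}\theta^ky_{n-k}+o_p(1),$$

*where $\theta\in(0,1)$ is the unique solution of $\theta^2\langle f_{\Delta y}/|1-\theta e^{\mathrm i\omega}|^4\rangle=\tau^2$.*

*(b) Suppose also that $\Delta y_t=\varepsilon_t-\theta_0\varepsilon_{t-1}$, with $\theta_0\in(0,1)$ and $\varepsilon_t$ i.i.d. with variance $\sigma_\varepsilon^2$. If $\tau^2=\sigma_\varepsilon^2\theta_0^2/(1-\theta_0^2)$, then $y_{n+1}-\widehat y_{n+1}=\varepsilon_{n+1}+o_p(1)$.*

*(c) If $s\ge1$ and $\{w_t\}$ is independent of $\{y_t\}$, then $\widehat b\overset{\mathrm p}\to0$.*

The outcome in (b) is the reduced form of the local level model (Muth, 1960), a standard benchmark for inflation (Stock and Watson, 2007). Unrelated random walks thus reproduce its optimal forecast. Part (c) contrasts with the random least squares limit of Phillips (1986): many spurious regressors remove the spurious coefficients of a few.

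### 3.4 Stambaugh Bias

Consider the correctly specified model

$$y_t=b^\circ w_{t-1}+u_t,\qquad w_t=\phi w_{t-1}+\eta_t,\qquad 0\le\phi<1,$$

where $w_t$ is stationary and $(u_t,\eta_t)$ is i.i.d. with mean zero, finite variances and covariance $\sigma_{u\eta}\ne0$.

**Theorem 5.** *Let $\mathcal R=\{\rho\}$ with $0<\rho<1$. Under Assumptions 1–4, $\widehat b\overset{\mathrm p}\to b^\circ$ if and only if $\tau\ge\sigma_u$.*

If instead $\rho=0$ or $\sigma_{u\eta}=0$, then (3) gives consistency for every $\tau$. The bias therefore needs both feedback and persistent irrelevant regressors. It is the familiar failure of generalized least squares with predetermined regressors (see Hayashi and Sims, 1983), arising here without any explicit filtering. Mikusheva and Sølvsten (2025) find a related bias for least squares with many regressors.

## 4 Conclusion

With many persistent regressors, LASSO can reconstruct a time series model of the outcome from series that carry no information about it. Beating the mean or the random walk out of sample therefore does not show that the predictors matter. Theorem 1 gives the forecast that irrelevant regressors with the same dynamics would deliver, which is a natural benchmark.

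The irrelevant regressors here are Gaussian. Local unit roots, and Slasso with unit roots, are not covered. We give no rate, and the approximation may be slow unless $p/n$ is large. The results do not conflict with the theory of Mei (2024), which assumes martingale difference errors and a larger penalty, and they do not show that any particular empirical finding is spurious.

## A Proofs

We condition on the path of $(y_t,w_t)$, and all statements hold for almost every path. "W.h.p." means with conditional probability $1-O(n^{-K})$ for every $K$. A quantity is $o_h(a_n)$ if, for each $\epsilon>0$, it is at most $\epsilon a_n$ in norm w.h.p. The constants $c,C$ do not depend on $n$, on the path, or on the small parameters $\epsilon,\delta,\vartheta$. We use Gaussian concentration, Chevet's inequality, symmetrization and contraction in their standard forms (Ledoux and Talagrand, 1991).

Put $\ell=\sqrt{2\log(p/n)}$ and $\Lambda=n\lambda/2=\tau\ell\sqrt n$. Let $y,W,X$ have rows $y_t,w_{t-1}^\top,x_{t-1}^\top$, and let $X_j$ be column $j$ of $X$. Let $\widehat\sigma_j$ be its penalty weight. For Slasso, $\widehat\sigma_j$ is a $C/\sqrt n$-Lipschitz function of a standard Gaussian vector, and $\mathbb E\widehat\sigma_j^2=1-O(1/n)$. Hence, for both estimators,

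$$\max_j|\widehat\sigma_j-1|\le n^{-1/2}\log n\quad\text{w.h.p.} \tag{A.1}$$

Multiply the criterion by $n/2$ and minimize out $b$. It becomes

$$Q(\beta)=F(y-X\beta)+\Lambda\sum_j\widehat\sigma_j|\beta_j|,\qquad F(a)=\min_b\big\{\tfrac12\|a-Wb\|^2+\Lambda\|D_wb\|_1\big\},$$

where $D_w$ is the block of $D$ for $w_t$. The function $F$ is a Moreau envelope. Its gradient $\dot F$ is the residual, and it satisfies $\|\dot F\|^2\le2F$ and

$$(\dot F(a)-\dot F(a'))^\top(a-a')\ge\|\dot F(a)-\dot F(a')\|^2. \tag{A.2}$$

As a matrix, $\nabla$ is $I_n$ if $\gamma=0$. If $\gamma=1$, it maps $a$ to $(a_1,\Delta a_2,\dots,\Delta a_n)$. Define $\widehat q$ by $\widehat r=\nabla^\top\widehat q$.

Let $\Gamma=\mathrm{Cov}(\mathrm{vec}\,X)$. Given $x_{-1}$, the innovations are recovered from $X$ by an affine map whose linear part has norm at most 2. Hence $\Gamma\succeq c_0I$. Define the $n\times p$ matrix $\Psi$ by $\mathrm{vec}\,\Psi=\Gamma^{-1}\mathrm{vec}\,X$. Its covariance is at most $I/c_0$.

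Let $\widetilde x_t^\top$ be row $t$ of $\nabla X$, let $\widetilde x_{n+1}=\nabla x_n$, and put $\Gamma_{t,l}=\mathbb E\,\widetilde x_t\widetilde x_l^\top$. The moving average representation gives $\|\Gamma_{t,l}\|\le C\bar\rho^{|t-l|}$. For $t,l\ge2$ this matrix depends only on $t-l$.

Write $H_\rho(t,l)$ for the corresponding covariance of one regressor with root $\rho$, and $H_\rho$ for the $n\times n$ matrix. Then $H_0=\nabla\nabla^\top$ and $H_1=I$. The map $\rho\mapsto H_\rho$ is Lipschitz on $[-\bar\rho,\bar\rho]$, uniformly in $n$. Outside its first row and column, $H(\mu):=H_0+\int H_\rho\,d\mu$ is the Toeplitz matrix of $g_\mu$.

Finally, for a large constant $C_0$, let $\mathcal B_\delta=\{\beta:\|\beta\|\le\delta,\ \Lambda\|\beta\|_1\le C_0n\}$.

### A.1 Proofs for Section 2

#### A.1.1 Preparatory Propositions

The criterion (3) is a spectral version of the covariance fitting criterion of Stoica et al. (2011).

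**Proposition A.1.** *The set $\mathcal M$ is nonempty and compact, and on a neighborhood of it $g_\mu\ge c$ and $H(\mu)\succeq cI$. A pair $(b^*,\mu^*)$ with $g_{\mu^*}>0$ belongs to $\mathcal M$ if and only if $q_t=g_{\mu^*}(L)^{-1}u_t(b^*)$, with spectral density $f_q$, satisfies*

$$\mathbb E(q_t\nabla w_{t-1})=0,\qquad\max_{\rho\in\mathcal R}\langle h_\rho f_q\rangle\le\tau^2,\qquad\int\langle h_\rho f_q\rangle\,d\mu^*=\tau^2|\mu^*|. \tag{A.3}$$

*If $s=0$, then $g_{\mu^*}$ is unique.*

*Proof.* By Fatou's lemma, $\mathcal L$ is lower semicontinuous. On a sublevel set $|\mu|$ is bounded, hence so are $g_\mu$, $\langle f_b\rangle$ and $b$. This gives existence and compactness.

The lower bounds are immediate when $\gamma=0$. When $\gamma=1$ and $\mu(\{1\})=0$, we have $g_\mu=O(\omega^2)$ and so $\mathcal L=\infty$. Thus the continuous function $\mu\mapsto\mu(\{1\})$ is bounded away from zero near $\mathcal M$.

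The conditions (A.3) come from varying $b$, adding mass at $\rho$, and rescaling $\mu^*$. They suffice by convexity. If $s=0$, strict convexity determines $g_{\mu^*}$ on $\{f>0\}$, and $g_{\mu^*}$ is analytic. $\square$

Fix a minimizer. Put $H^*=H(\mu^*)$, $q^*=(q_1,\dots,q_n)^\top$, $r^*=\nabla^\top q^*$ and $\bar r=r^*/\|r^*\|^2$. By the ergodic theorem, $\|\nabla y\|^2$, $\|q^*\|^2$ and $\|r^*\|^2$ are of exact order $n$, and $n^{-1}(\nabla W)^\top\nabla W$ has a positive definite limit. With (A.3), it also gives

$$\begin{gathered}H^*q^*=\nabla(y-Wb^*)+o(\sqrt n),\qquad W^\top r^*=o(n),\\ \max_{\rho\in\mathcal R}q^{*\top}H_\rho q^*\le n\tau^2+o(n),\qquad q^{*\top}(H^*-H_0)q^*=n\tau^2|\mu^*|+o(n).\end{gathered} \tag{A.4}$$

It follows that $r^{*\top}(y-r^*)=n\tau^2|\mu^*|+o(n)$, and

$$V^*:=r^{*\top}y-\tfrac12\|r^*\|^2=\tfrac12q^{*\top}H^*q^*+\tfrac12n\tau^2|\mu^*|+o(n).$$

**Proposition A.2.** *We have $\widehat q-q^*=o_h(\sqrt n)$, $\widehat\beta=o_h(1)$, and $\|\widehat b\|\le C$ w.h.p. Both $\Lambda\|\widehat\beta\|_1$ and $r^{*\top}X\widehat\beta$ equal $n\tau^2|\mu^*|+o_h(n)$.*

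*Proof.* **Upper bound.** The Karush–Kuhn–Tucker conditions give

$$|X_j^\top\widehat r|\le\Lambda\widehat\sigma_j,\qquad W^\top\widehat r=o(n),\qquad\min Q=\widehat r^\top y-\tfrac12\|\widehat r\|^2.$$

Cover the stationary part of $\mathcal R$ by finitely many open intervals of length $\epsilon$ centered in $\mathcal R$. Each contains a positive fraction of the roots. Within one interval, the variances of $X_j^\top r$ agree up to a factor $1+C\epsilon$, for every $r$. Apply Lemma A.2 to the columns of $X$ in each interval, and to the unit root columns of $\nabla X$. This yields

$$\max_{\rho\in\mathcal R}\widehat q^\top H_\rho\widehat q\le n\tau^2+o_h(n).$$

In particular, $\|\widehat q\|^2\le Cn$ and $\Lambda\|\widehat\beta\|_1\le C_0n$ w.h.p. By (A.4),

$$\begin{aligned}\min Q&=\widehat q^\top H^*q^*-\tfrac12\widehat q^\top H^*\widehat q+\tfrac12\int\widehat q^\top H_\rho\widehat q\,d\mu^*+o_h(n)\\&\le V^*-c\|\widehat q-q^*\|^2+o_h(n).\end{aligned} \tag{A.5}$$

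**Lower bound.** We use Gordon's inequality (Thrampoulidis et al., 2014, Theorem II.1(i)). Let $G,\xi,\xi'$ have independent standard normal entries. For compact index sets, continuous $\varphi$ and real $x$,

$$\Pr\big(\min_\beta\max_r\{r^\top G\beta+\varphi\}<x\big)\le2\Pr\big(\min_\beta\max_r\{\|\beta\|\xi^\top r+\|r\|\xi'^\top\beta+\varphi\}\le x\big).$$

Write $X=X^\circ-\sqrt{c_0}\,G$ with $X^\circ$ and $G$ independent. Let $r$ range over $\{W^\top r=0,\ \|r\|\le n\}$. For such $r$ we have $F(a)\ge r^\top a-\frac12\|r\|^2$. Conditionally on $X^\circ$, the comparison objective for $F(y-X\beta)+\Lambda\|\beta\|_1$ is therefore

$$r^\top y-\tfrac12\|r\|^2+\sqrt{c_0}\|\beta\|\xi^\top r+\Big[\Lambda\|\beta\|_1-\big(X^{\circ\top}r-\sqrt{c_0}\|r\|\xi'\big)^\top\beta\Big].$$

Choose $r=\nabla^\top q$, where $q$ is the projection of $(1-C_1\vartheta^2)q^*+\vartheta\xi$ off the columns of $\nabla W$. The projection changes this vector by $o_h(\sqrt n)$. For large $C_1$ and small fixed $\vartheta$, w.h.p.

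$$\max_jq^\top H_{\rho_j}q\le n\tau^2,\qquad r^\top y-\tfrac12\|r\|^2\ge V^*-C\vartheta^2n,\qquad\xi^\top r\ge\vartheta n/2.$$

The last bound uses $\operatorname{tr}\nabla=n$. Given $\xi$, the vector inside the square bracket has the law of $X^\top r$ for fixed $r$. By Lemma A.1(a), the bracket is at least $-o_h(n)\|\beta\|$.

Now subtract $c\vartheta n\|\beta\|$ from both objectives and apply Gordon's inequality on $\{\Lambda\|\beta\|_1\le C_0n\}$. Together with (A.1), this gives

$$\min Q\ge V^*-C\vartheta^2n+c\vartheta n\|\widehat\beta\|-o_h(n).$$

Since $\vartheta$ is arbitrary, comparison with (A.5) proves the first two claims, and also $\min Q=V^*+o_h(n)$.

By Lemma A.1(b), $\|\nabla X\widehat\beta\|\le C\sqrt n$ w.h.p. Hence $\|\nabla W\widehat b\|\le C\sqrt n$ and $\|\widehat b\|\le C$, so the penalty on $\widehat b$ is $o(n)$. Finally,

$$\Lambda\|\widehat\beta\|_1=\min Q-\tfrac12\|\widehat r\|^2+o_h(n)\qquad\text{and}\qquad r^{*\top}X\widehat\beta=r^{*\top}(y-W\widehat b-\widehat r)$$

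both equal $r^{*\top}(y-r^*)+o_h(n)$. $\square$

**Proposition A.3.** *Let $\zeta\in\mathbb R^p$ be centered and jointly Gaussian with $X$, with covariance at most $(C/n)I$. Put $c_j=\mathrm{Cov}(\zeta_j,X_j^\top r^*)$. Then*

$$\zeta^\top\widehat\beta=\frac\Lambda{n\tau^2}\sum_jc_j|\widehat\beta_j|+o_h(1).$$

*Proof.* By (A.4), coordinate $j$ of $X^\top r^*+\epsilon n\zeta$ has standard deviation at most $\tau\sqrt n\,(1+\epsilon c_j/\tau^2+C\epsilon^2)$ for large $n$. Lemma A.1(a) gives

$$r^{*\top}X\widehat\beta+\epsilon n\zeta^\top\widehat\beta\le\Lambda\|\widehat\beta\|_1+\frac{\epsilon\Lambda}{\tau^2}\sum_jc_j|\widehat\beta_j|+C\epsilon^2n+o_h(n).$$

The first terms on the two sides cancel up to $o_h(n)$, by Proposition A.2. Divide by $\epsilon n$ and repeat with $-\zeta$. $\square$

For a unit vector $v\in\mathbb R^n$ and a $p\times p$ matrix $B$, put

$$a=v^\top\widehat r,\qquad\psi(B)=v^\top\Psi B\widehat\beta,\qquad d(B)=\bar r^\top\Psi B\widehat\beta.$$

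The next result says that $\Psi B\widehat\beta$ is nearly proportional to $\widehat r$ in each fixed direction.

**Proposition A.4.** *Fix $\epsilon,K>0$. For large $n$, uniformly over nonrandom $v$, $\|B\|\le1$ and $U\ge1$,*

$$\Pr\big(|\psi(B)-d(B)a|>\epsilon(U+|a|)\big)\le\epsilon U^{-4}+n^{-K}.$$

*Proof.* It suffices to obtain the threshold $C\epsilon(U+|a|)$ for small $\epsilon$. We choose $\delta\in(0,1)$ last. By Proposition A.2 and Lemma A.1(b), w.h.p. $\widehat\beta\in\mathcal B_\delta$, the number $a_0:=\bar r^\top\widehat r$ is within $\epsilon^2$ of one, and

$$|a|+|\psi(B')|\le C\sqrt n,\qquad|d(B')|\le C\qquad\text{for }B'\in\{I,B,B^\top,B^\top B\}.$$

We work on this event. The claim is then trivial for $U\ge\sqrt n/\epsilon$. For $\sqrt n<U<\sqrt n/\epsilon$ it follows from the case $U=\sqrt n$ with a smaller $\delta$. So assume $U\le\sqrt n$.

**Step 1: splitting the design.** Fix a scale $M\in\{U,2U,4U,\dots\}$ with $M\le C\sqrt n$. Fix $\alpha\in\epsilon^2M\mathbb Z\cap[-2M,2M]$ and $m=\pm\epsilon M$, and put $\Theta=mB-\alpha I$. The linear map

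$$z\mapsto Z=vz^\top+\bar r\,z^\top\Theta$$

has norm at most $C$ into the Frobenius norm. For a small constant $c_1\le1$ we can therefore write $X=X'+Z$. Here $z\sim\mathcal N(0,c_1I_p)$ is independent of the Gaussian matrix $X'$, whose covariance is at least $c_0I/2$.

Gaussian conditioning gives $\mathbb E(z|X)=c_1(\Psi^\top v+\Theta\Psi^\top\bar r)$. Thus, for $B'\in\{I,B\}$,

$$z^\top B'\widehat\beta=c_1\big[\psi(B')-\alpha d(B')+m\,d(B^\top B')\big]+(z-\mathbb E(z|X))^\top B'\widehat\beta. \tag{A.6}$$

**Step 2: a comparison estimator.** Let $\eta$ range over an $\epsilon M$-net of the ball of radius $CM$ in $\mathrm{span}(v,\bar r)$. Let $\widetilde\beta$ minimize

$$F(y-\eta-X'\beta)+\Lambda\sum_j\sigma_j'|\beta_j|$$

over $\mathcal B_\delta$, and let $\widetilde r$ be its residual. For Plasso, $\sigma'_j=1$. For Slasso, $\sigma'_j$ is the function of $X'$ given in Lemma A.3. In both cases $\widetilde\beta$ is independent of $z$.

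Adding the optimality inequalities of $\widehat\beta$ and $\widetilde\beta$ gives

$$\widehat r^\top Z(\widehat\beta-\widetilde\beta)+\mathcal E\ge-(\widehat r-\widetilde r)^\top X'(\widehat\beta-\widetilde\beta),\qquad\mathcal E=\Lambda\sum_j(\widehat\sigma_j-\sigma_j')(|\widetilde\beta_j|-|\widehat\beta_j|).$$

By (A.2), the right side is at least $\|\widehat r-\widetilde r\|^2+(\widehat r-\widetilde r)^\top(Z\widehat\beta-\eta)$. Consequently

$$z^\top\big[(a-\alpha a_0)I+ma_0B\big](\widehat\beta-\widetilde\beta)\ge-\tfrac14\|Z\widehat\beta-\eta\|^2-\mathcal E. \tag{A.7}$$

**Step 3: exceptional events.** Realize all the splittings on one probability space, conditionally on $X$. The last term of (A.6) and the variable $z^\top B'\widetilde\beta$ are conditionally normal with variance at most $\delta^2$. Each exceeds $\epsilon M$ in modulus with probability at most $3\delta^4/(\epsilon M)^4$.

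The number of triples $(\alpha,m,\eta)$ per scale depends only on $\epsilon$. Summing over scales gives $C_\epsilon\delta^4U^{-4}$, which is below $\epsilon U^{-4}/2$ for small $\delta$. We discard these events, for $B$ and also for $I$ in place of $B$.

For Plasso, $\mathcal E=0$. For Slasso we also discard the events in Lemma A.3. Apart from $o(n^{-K})$, they cost at most $C_\epsilon n^{-1/7}\log n$, and only when $U\le\log^2n$. This is $o(U^{-4})$.

**Step 4: conclusion.** Let $M$ be the smallest scale that is at least $\max(|a|,|\psi(I)|,|\psi(B)|)$. Choose $\alpha$ within $\epsilon^2M$ of $a$, so that $|a-\alpha a_0|\le3\epsilon^2M$. By (A.6),

$$z^\top B'\widehat\beta=c_1[\psi(B')-d(B')a]+O(\epsilon M)=O(M).$$

Hence $\|Z\widehat\beta\|\le CM$ and $\mathcal E\le\epsilon^2M^2$, and we may take $\eta$ within $\epsilon M$ of $Z\widehat\beta$. Now (A.7) reads

$$m\,[\psi(B)-d(B)a]\ge-C\epsilon^2M^2.$$

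Using both signs of $m$ gives $|\psi(B)-d(B)a|\le C\epsilon M$, and the same holds for $I$. Minimality of $M$ then gives $M\le U+C|a|+C\epsilon M$. For small $\epsilon$ this implies $M\le C(U+|a|)$. $\square$

#### A.1.2 Proof of Main Results

*Proof of Theorem 1.* **Part (a).** Proposition A.2 gives $\widehat\beta=o_h(1)$ and $|\widehat\mu|=|\mu^*|+o_h(1)$. It also confines $(\widehat b,\widehat\mu)$ to a compact set w.h.p.

Let $a_t$ be a fixed lead or lag of a coordinate of $\chi_t$, and let $\mathbf a=(a_1,\dots,a_n)^\top$. Apply Proposition A.3 to $\zeta=(\nabla X)^\top\mathbf a/n$. Since $\nabla X\widehat\beta=\nabla(y-W\widehat b)-H_0\widehat q$, we obtain

$$n^{-1}\mathbf a^\top\big[\nabla(y-W\widehat b)-H(\widehat\mu)q^*\big]=o_h(1).$$

As a function of $(b,\mu)$, the left side converges uniformly on compact sets to the continuous function $\mathbb E\big[a_t\{u_t(b)-g_\mu(L)q_t\}\big]$.

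At a common zero of these functions, $u_t(b)=g_\mu(L)q_t$. Then (A.3) gives

$$\langle f_b/g_\mu\rangle=\mathbb E\,q_tu_t(b)=\mathbb E\,q_tu_t(b^*)=\langle f_{b^*}/g_{\mu^*}\rangle.$$

A common zero with $|\mu|=|\mu^*|$ therefore lies in $\mathcal M$. By compactness, finitely many of these conditions place $(\widehat b,\widehat\mu)$ in any given neighborhood of $\mathcal M$ w.h.p.

**Part (b).** Write $\widehat H=H(\widehat\mu)$. Let $v_l$ be column $l$ of $\nabla^{-1}$. Then $v_l^\top\widehat r=\widehat q_l$ and $\|v_l\|^2\le n+1-l$. Gaussian conditioning gives

$$\mathbb E(\widetilde x_t|X)^\top\widehat\beta=\sum_{l=1}^nv_l^\top\Psi\Gamma_{l,t}\widehat\beta,\qquad t\le n+1.$$

Since $\mathrm{Cov}(\mathrm{vec}\,\Psi,\mathrm{vec}\,X)=I$, Proposition A.3 with $\zeta=\Gamma_{l,t}^\top\Psi^\top\bar r$ gives

$$d(\Gamma_{l,t})=(\widehat H-H_0)(t,l)+o_h(1).$$

Both sides are $O(\bar\rho^{|t-l|})$ w.h.p., by Lemma A.1(b). For bounded $|t-l|$ there are only boundedly many distinct matrices $\Gamma_{l,t}$. So w.h.p. the error is at most $\epsilon\bar\rho^{|t-l|/2}$ for all $t,l$.

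Fix $U_0\ge1$. Apply Proposition A.4 to the normalized $v_l$ and $\Gamma_{l,t}$, with $U=U_0(n+1-l)(1+|t-l|)$. The sum of $U^{-4}$ over $t,l$ is at most $CU_0^{-4}$. Outside an event of probability $C\epsilon U_0^{-4}+n^{-4}$, we obtain for all $t\le n+1$

$$\begin{gathered}\mathbb E(\widetilde x_t|X)^\top\widehat\beta=\sum_l(\widehat H-H_0)(t,l)\,\widehat q_l+\varepsilon_t,\\ |\varepsilon_t|\le C\epsilon\sum_l\bar\rho^{|t-l|/2}\big\{U_0(n+1-l)^2+|\widehat q_l|\big\}.\end{gathered} \tag{A.8}$$

The rows $t\le n$ say that

$$\widehat H\widehat q=\nabla(y-W\widehat b)-\varepsilon. \tag{A.9}$$

For the last row, note that $\widetilde x_{n+1}=\mathbb E(\widetilde x_{n+1}|X)+e_n$ and $\sum_lH_0(n+1,l)\widehat q_l=-\gamma\widehat r_n$. Therefore

$$y_{n+1}-\widehat y_{n+1}=u_{n+1}(\widehat b)-\sum_l\widehat H(n+1,l)\,\widehat q_l-\varepsilon_{n+1}-e_n^\top\widehat\beta. \tag{A.10}$$

For a small constant $\kappa>0$, define

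$$\|a\|_\kappa^2=\sum_te^{-2\kappa(n-t)}a_t^2,\qquad N_n^2=\sum_{t=-\infty}^{n+1}e^{-2\kappa(n-t)}\|\chi_t\|^2.$$

The sequence $N_n^2$ is stationary and integrable. By (A.8), $\|\varepsilon\|_\kappa\le C\epsilon(U_0+\|\widehat q\|_\kappa)$.

Conjugating $\widehat H$ by the exponential weights changes it by at most $C\sum_k\bar\rho^{|k|}(e^{\kappa|k|}-1)$ in norm. For small $\kappa$ this is below half the smallest eigenvalue of $\widehat H$, so $\widehat H^{-1}$ is bounded in $\|\cdot\|_\kappa$. By (A.9), $\|\widehat q\|_\kappa\le C(1+N_n+\|\varepsilon\|_\kappa)$. For small $\epsilon$ we conclude that

$$\|\varepsilon\|_\kappa\le C\epsilon(U_0+N_n).$$

Write $A_{\widehat g}(z)=1-\sum_{k\ge1}\pi_kz^k$. Near $\mathcal M$, the function $\log g_\mu$ is bounded and analytic on a fixed annulus. Hence $|\pi_k|\le Ce^{-2\kappa k}$ for small $\kappa$. The normal equations of linear prediction give, uniformly in $l\le n$,

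$$\widehat H(n+1,l)=\sum_{k=1}^n\pi_k\widehat H(n+1-k,l)+O(e^{-cn}).$$

Substituting this and (A.9) into (A.10) yields

$$|\mathrm{Err}_n|\le C\epsilon(U_0+N_n)+|e_n^\top\widehat\beta|. \tag{A.11}$$

The last term is conditionally normal with variance $o_h(1)$. Taking $U_0=1$ proves (b).

**Part (c).** The preceding bounds hold along every admissible sequence of sample sizes, hence uniformly over the origins $t\in[n,2n]$. Let $U_t$ be the smallest $U_0\ge1$ for which (A.11) holds at origin $t$. Then $\Pr(U_t>x)\le Cx^{-4}+n^{-4}$. Thus $\max_tU_t\le n$ with probability tending to one, and $\mathbb E\min(U_t,n)^2\le C$. The ergodic theorem gives $n^{-1}\sum_t\mathrm{Err}_t^2\le\epsilon^2O_p(1)+o_p(1)$, where the $O_p(1)$ bound is uniform in $\epsilon$.

Finally, the $\pi_k$ depend continuously on $\mu$. If $(b^*,g^*)$ is unique, replacing $(\widehat b,\widehat g)$ by it changes (5) by $o_h(1)N_n$. $\square$

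### A.2 Proofs for Section 3

*Proof of Theorem 2.* Here $\langle h_\rho\rangle=1$, so $\langle g_\mu\rangle=1+|\mu|$. Comparing $\mu^*$ with $|\mu^*|\delta_0$ gives $\langle f/g^*\rangle\le\sigma_y^2/\langle g^*\rangle$. Insert this into (6). By Jensen's inequality, the resulting bound is positive unless $g^*$ is constant. If $g^*$ is constant, then $R_\infty^2=0$.

The best constant is $\max(1,\sigma_y/\tau)$. By (A.3), it is optimal exactly when $\langle h_\rho f\rangle\le\max(\tau^2,\sigma_y^2)$ for all $\rho\in\mathcal R$. This is the negation of (7). $\square$

*Proof of Theorem 3.* Put $x=|1-e^{\mathrm i\omega}|^2$ and $t(\phi)=(1-\phi)^2/\phi$. Then

$$h_\phi=\frac{\phi^{-1}-\phi}{x+t(\phi)}, \tag{A.12}$$

and $t$ maps $(0,\bar\phi]$ onto $[t(\bar\phi),\infty)$. So (8) holds exactly when $f=S(x+t(\bar\phi))$ for a nonconstant Stieltjes function

$$S(z)=\sigma_u^2+\int_{[0,\infty)}(z+v)^{-1}m'(dv).$$

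Stieltjes functions are exactly the nonnegative functions on $(0,\infty)$ that extend analytically to $\mathbb C\setminus(-\infty,0]$ with $\mathrm{Im}\,z\cdot\mathrm{Im}\,S(z)\le0$ (Schilling et al., 2012, Chapter 7). The principal square root preserves these properties. Hence $\sqrt f$ also has the form (8), with constant term $\sigma_u$.

Since $\tau\le\sigma_u$ and $0\in\mathcal R$, it follows that $\sqrt f/\tau=g_\mu$ for some $\mu$. This function minimizes $f/g+\tau^2(g-1)$ pointwise, so it is $g^*$. By (4), $A_{g^*}=A_f^{1/2}$.

Iterating, every $f^{2^{-i}}$ has the form (8), and so has nonnegative Fourier coefficients. Also $2^i(f^{2^{-i}}-1)\to\log f$ uniformly. Therefore $Y=\log f-\langle\log f\rangle$ has nonnegative Fourier coefficients, and $\langle Y^k\rangle\ge0$ for all $k$. By (6),

$$\frac{R_\infty^2}{R^2_{\rm opt}}=\frac{\langle e^Y\rangle-\langle e^{Y/2}\rangle}{\langle e^Y\rangle-1}=\frac{\sum_{k\ge2}(1-2^{-k})\langle Y^k\rangle/k!}{\sum_{k\ge2}\langle Y^k\rangle/k!}\in\big[\tfrac34,1\big).$$

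As $|m|/\sigma_u^2\to0$ we have $\sup|Y|\to0$, and the term $k=2$ dominates. $\square$

*Proof of Theorem 4.* For $\mu=m\delta_1$ with $m=(1-\theta)^2/\theta$, we have $g_\mu=|1-\theta e^{\mathrm i\omega}|^2/\theta$. Thus $A_{g_\mu}(z)=(1-\theta z)^{-1}$. The optimal $m$ is positive and unique, and (A.3) becomes the stated equation. By (5), the forecast error is $\sum_{k\ge0}\theta^k\Delta y_{n+1-k}+o_p(1)$. Summation by parts gives (a).

In (b), the equation is solved by $\theta=\theta_0$. In (c), $f_b$ is $f_{\Delta y}$ plus the spectral density of $b^\top\Delta w_t$, so every minimizer has $b=0$. $\square$

*Proof of Theorem 5.* If $\tau\ge\sigma_u$, then $(b^\circ,0)$ satisfies (A.3). Proposition A.2 gives $|\widehat\mu|\overset{\mathrm p}\to0$, and the only minimizer with $\mu=0$ has $b=b^\circ$.

Now let $\tau<\sigma_u$, and suppose that $(b^\circ,m\delta_\rho)\in\mathcal M$. By (A.3), $m>0$. By (A.12), $1/g_\mu=1-c\,h_{\rho'}$ for some $c>0$ and $\rho'\in(0,\rho)$. Hence

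$$\mathbb E(q_tw_{t-1})=-c\,\sigma_{u\eta}\sum_{k\ge1}\rho'^{\,k}\phi^{k-1}\ne0,$$

which contradicts (A.3). Since $\mathcal M$ is compact, Theorem 1(a) keeps $\widehat b$ away from $b^\circ$. $\square$

### A.3 Technical Lemmas

**Lemma A.1.** *(a) Let $\xi\in\mathbb R^p$ be centered Gaussian, with covariance at most $I$ and standard deviations $\varsigma_j$. There is $T=o_h(\sqrt n)$, with $\mathbb ET^2=o(n)$, such that for all $\beta$*

$$|\xi^\top\beta|\le\ell\sum_j\varsigma_j|\beta_j|+T\|\beta\|.$$

*In particular, $S(\xi)=\sup_{\mathcal B_1}|\xi^\top\beta|$ satisfies $\mathbb ES^2\le Cn$.*

*(b) If $Y$ is a centered Gaussian $n\times p$ matrix with covariance at most $I$, then $\sup_{\mathcal B_1}\|Y\beta\|\le C\sqrt n$ w.h.p.*

*Proof.* Take $T^2=\sum_j(|\xi_j|-\ell\varsigma_j)_+^2$. Then $\mathbb ET^2\le2pe^{-\ell^2/2}/\ell^3=2n/\ell^3$, and $T$ is 1-Lipschitz. This proves (a).

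For (b), add an independent Gaussian matrix to make the covariance $I$. By Jensen's and Chevet's inequalities, the supremum has mean at most $\sqrt n+\mathbb ES$. It is also 1-Lipschitz. $\square$

The next lemma is a version, with the exact constant and dependent columns, of the inradius bound for Gaussian polytopes (Gluskin, 1989).

**Lemma A.2.** *Let $Y$ be a centered Gaussian $n\times p'$ matrix with $p'\asymp p$ and covariance between $cI$ and $CI$. Put $\varsigma(r)=\min_j\mathrm{sd}(Y_j^\top r)$. For $\epsilon\in(0,1)$, w.h.p. $\|Y^\top r\|_\infty\ge(1-\epsilon)\ell\,\varsigma(r)$ for all $r$.*

*Proof.* For a unit vector $r$, let $\Phi(r)^2=\sum_j(|Y_j^\top r|-(1-\epsilon)\ell\varsigma(r))_+^2$. The normal tail gives, for large $n$,

$$\mathbb E\Phi(r)^2\ge p\,(p/n)^{-(1-\epsilon)^2+o(1)}\ge n(p/n)^\epsilon.$$

The variable $\Phi(r)$ is a $C$-Lipschitz function of a standard Gaussian vector. Hence $\Pr(\Phi(r)\le\sqrt n)\le\exp\{-cn(p/n)^\epsilon\}$.

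W.h.p. $\|Y\|\le C\sqrt p$, and then $\Phi$ is $C\ell\sqrt p$-Lipschitz in $r$. The sphere has a net of mesh $\sqrt{n/p}/(2C\ell)$ with at most $\exp\{Cn\log(p/n)\}$ points. A union bound shows that $\Phi>0$ on the whole sphere w.h.p. $\square$

**Lemma A.3.** *Consider Slasso in Steps 1 and 2 of the proof of Proposition A.4. Let $J$ be the centering matrix, and put*

$$\varphi_j=z_jv^\top JX_j'+\tfrac12z_j^2\|Jv\|^2,\qquad\sigma_j'=\|JX_j'\|/\sqrt n+\mathbb E(\varphi_j|X')/n.$$

*The event $\{\|Z\widehat\beta\|\le CM,\ \mathcal E>\epsilon^2M^2\}$ has probability at most $n^{-1/7}$ for large $n$. If $M>\log^2n$, it fails w.h.p.*

*Proof.* Put $\bar\varphi_j=\varphi_j-\mathbb E(\varphi_j|X')$ and $\iota=r^*/\|r^*\|$. W.h.p., the variables $z_j$, $(\Theta^\top z)_j/M$, $v^\top JX'_j$ and $\iota^\top JX'_j$ are all $O(\log n)$. Expanding $\widehat\sigma_j=\|J(X_j'+Z_j)\|/\sqrt n$ and using (A.1) gives

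$$\widehat\sigma_j-\sigma'_j=\bar\varphi_j/n+O(n^{-3/2}M\log^3n).$$

Hence

$$\mathcal E=\frac\Lambda n\sum_j\bar\varphi_j(|\widetilde\beta_j|-|\widehat\beta_j|)+O(n^{-1/2}M\log^3n). \tag{A.13}$$

In particular $|\mathcal E|\le C\log^3n$ w.h.p., which settles the case $M>\log^2n$.

Now let $M\le\log^2n$. Let $Q'(\beta)=F(y-X'\beta)+\Lambda\|\beta\|_1$. Denote its minimum over $\mathcal B_\delta$ by $V(X')$, attained at $\beta'$. The residual at $\beta'$ has norm at most $\|y\|\le C\sqrt n$. Define the $X'$-measurable set

$$\mathcal N=\big\{\beta\in\mathcal B_\delta:\ Q'(\beta)\le V(X')+n^{2/3},\ \ \bar r^\top\dot F(y-X'\beta)\ge\tfrac12\big\}.$$

By independence, $\|Z\beta'\|\le C\log n$ w.h.p. If also $\|Z\widehat\beta\|\le CM$, then $Q'$ and $Q$ differ by $O(\sqrt n\log^2n)$ at both $\widehat\beta$ and $\beta'$. Moreover, $\bar r^\top\dot F(y-X'\widehat\beta)=a_0+o(1)$. Thus $\widehat\beta\in\mathcal N$.

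We claim that $\mathcal N$ has small Gaussian width. Let $\xi\sim\mathcal N(0,I_p)$ be independent of $X'$, and put $\mathsf w=\max_{\mathcal N\cup\{0\}}\xi^\top\beta$. Evaluate the criterion for the design $X'+\vartheta\iota\xi^\top$ at the maximizer if $\mathsf w>0$, and at $\beta'$ otherwise. Smoothness of $F$ gives

$$V(X'+\vartheta\iota\xi^\top)-V(X')\le n^{2/3}-c\vartheta\sqrt n\,\mathsf w+C\vartheta\sqrt n\,|\xi^\top\beta'|+\tfrac12\vartheta^2S(\xi)^2.$$

On the other hand, $X'$ contains an independent component $\iota\zeta^\top$ with $\zeta\sim\mathcal N(0,c_0I/2)$. So $X'+\vartheta\iota\xi^\top$ has the law of $X'+\vartheta'\iota\zeta^\top$ for some $0\le\vartheta'\le C\vartheta^2$. Smoothness gives

$$V(X'+\vartheta'\iota\zeta^\top)-V(X')\ge-C\vartheta'\sqrt n\,S(\zeta)-\tfrac12\vartheta'^2S(\zeta)^2.$$

Take expectations in both displays, use Lemma A.1(a), and set $\vartheta=n^{-1/6}$. This yields $\mathbb E\mathsf w\le Cn^{1/3}$.

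Given $X'$, the $\bar\varphi_j$ are independent and centered. On the event $\max_j|v^\top JX_j'|\le\log n$, symmetrization and contraction give

$$\mathbb E\Big[\max_{\mathcal N\cup\{0\}}\sum_j(-\bar\varphi_j)|\beta_j|\ \Big|\ X'\Big]\le C\log^2n\cdot\mathbb E(\mathsf w|X').$$

On the same event, $\sum_j\bar\varphi_j|\widetilde\beta_j|$ has conditional variance at most $C\log^2n$. Since $\Lambda/n\le C\sqrt{\log n/n}$, Markov's inequality in (A.13) bounds the probability by $C_\epsilon n^{-1/6}\log^3n\le n^{-1/7}$. $\square$
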